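\documentclass[a4paper,11pt,DIV=10,parskip=half*]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,float,algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{problem*}{Problem}

\newcommand*{\vrap}{\textnormal{\small V-RAP}}
\newcommand*{\cvrap}{\textnormal{\small card-V-RAP}}
\newcommand*{\opt}{\mathrm{OPT}}
\newcommand*{\nom}{\mathrm{NOM}}
\newcommand*{\test}{\textsc{Test}}
\newcommand*{\F}{\mathcal{F}}
\newcommand*{\dcup}{\mathbin{\dot\cup}}

\title{\Large Robust Assignments with Few Vulnerable Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the node-robust assignment problem one buys a cheapest set of machines to which all jobs can still be matched after any one vulnerable machine has failed. Adjiashvili, Bindewald and Michaels introduced the problem and gave a polynomial algorithm for two vulnerable machines and unit costs. Later exact algorithms are exponential in the number of jobs.

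We show that only the vulnerable part of an instance needs to enter the exponent. Let $k$ be the minimum of the number of vulnerable machines and the number of jobs. On $n$ nodes, with non-negative integer costs of sum $C$, the problem can be solved in randomized time $2^k(n+C)^{O(1)}$. Any improvement of the base $2$ would carry over to Set Cover. For arbitrary non-negative rational costs we obtain a randomized approximation scheme with the same factor $2^k$, whose error is relative to the price of robustness alone. Both algorithms extend to gammoids given by digraphs. In contrast, if two vulnerable machines may fail together, the weighted problem is W[1]-hard in the number of vulnerable machines.

The main tool is an identity in characteristic two. It expresses a sum over Steiner forests with a matchable complement by one determinant and the solution of one quadratic system.
\end{abstract}

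\textbf{Keywords.}\quad assignment problems $\cdot$ structural robustness $\cdot$ parameterized algorithms $\cdot$ gammoids $\cdot$ algebraic algorithms

\section{Introduction}

An assignment plan may involve thousands of resources of which only a few are unreliable. Without the unreliable ones, an optimal plan is easy to compute. It is natural to ask whether the difficulty of robust planning can be confined to them.

Adjiashvili, Bindewald and Michaels studied this question in the bulk-robust model of \cite{ASZ}. When edges are bought and edges fail, the answer is negative: two vulnerable edges make the problem NP-hard, even with unit costs \cite{ABM16}. In \cite{ABM17} they considered the variant in which nodes are bought and nodes fail.

Let $G=(U\dcup W,E)$ be a bipartite graph with \emph{jobs} $U\neq\emptyset$ and \emph{machines} $W$. A set $X\subseteq W$ is an \emph{assignment} if $G[U\cup X]$ has a $U$-perfect matching. Some machines $\F\subseteq W$ are \emph{vulnerable}, and the others are \emph{safe}. An assignment $X$ is \emph{robust} if $X\setminus\{f\}$ is an assignment for every $f\in\F$.

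\begin{problem*}[The Node-Robust Assignment Problem (\vrap)]\text{}
\begin{itemize}
\item \underline{Input:} A bipartite graph $G=(U\dcup W,E)$, a set $\F\subseteq W$, and non-negative costs $c_w$, $w\in W$.
\item \underline{Output:} A robust set $X\subseteq W$ minimizing $c(X)$.
\end{itemize}
\end{problem*}

The unit-cost case is called \cvrap. Supersets of robust sets are robust, so an instance is feasible exactly when $W$ is robust. This is easy to test, and we assume it throughout.

Besides approximation results, \cite{ABM17} gives a polynomial algorithm for \cvrap\ with $|\F|=2$. It looks for a path between the two vulnerable machines together with a matching of the remaining jobs. With more vulnerable machines the path becomes a Steiner forest. The forest may be arbitrarily large, and all its parts compete with the matching for machines, so optimal subtrees cannot simply be combined as in the Steiner tree problem. To our knowledge, no polynomial algorithm has been published even for $|\F|=3$ and unit costs.

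We settle the question for every number of vulnerable machines, for randomized algorithms and polynomially bounded integer costs. Put
\[
 n:=|U|+|W|,\qquad C:=c(W),\qquad k:=\min\{|\F|,|U|\}.
\]
Our main result, Theorem~\ref{thm:main}, solves \vrap\ with integer costs in randomized time $2^k(n+C)^{O(1)}$ and space $(n+C)^{O(1)}$. In particular, \cvrap\ is fixed-parameter tractable in $|\F|$, and it is solvable in randomized polynomial time for $O(\log n)$ vulnerable machines. The factor $2^k$ is that of the classical dynamic program for Set Cover, which is a very special case of \vrap.

Table~\ref{tab:results} lists all results. There $\opt$ is the optimal value and $\nom$ is the minimum cost of an assignment, so $\opt-\nom$ is the price of robustness. We do not obtain a deterministic algorithm, nor an exact one whose running time is polynomial in $\log C$.

\begin{table}[H]
\centering\small
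\begin{tabular}{|l|l|l|}
\hline
Problem & result & running time\\
\hline
\vrap, integer costs & optimum [Thm.~\ref{thm:main}] & $2^k(n+C)^{O(1)}$\\[0.6ex]
\vrap, rational costs & error $\le\varepsilon(\opt-\nom)$ [Thm.~\ref{thm:scheme}] & $2^k(\mathrm{size}/\varepsilon)^{O(1)}$\\[0.6ex]
rank-$r$ gammoid, integer costs & optimum [Cor.~\ref{cor:gammoid}] & $2^{\min\{|\F|,r\}}(n+C)^{O(1)}$\\[0.6ex]
gammoid circuit through $\F$ & found if existent [Cor.~\ref{cor:circuit}] & $2^{|\F|}n^{O(1)}$\\
\hline
two failures, costs at most $n$ & W[1]-hard in $|\F|$ [Thm.~\ref{thm:two}] & \\
\hline
\end{tabular}
\caption{Summary of results. All algorithms are randomized. ``Size'' is the binary input length, and gammoids are given by digraphs on $n$ vertices.}
\label{tab:results}
\end{table}

Section~\ref{sec:related} discusses earlier work and the origins of our tools. Section~\ref{sec:main} proves the main result. Section~\ref{sec:ext} treats arbitrary costs, gammoids and simultaneous failures.

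\paragraph{Notation.}
We write $N(w)$ for the neighborhood of $w$ and $[\ell]$ for $\{1,\dots,\ell\}$. For a vector $x$ and an index set $I$ we put $x_I:=\prod_{i\in I}x_i$. The coefficient of a monomial $m$ in $P$ is $[m]P$. For an assignment $X$, let $\kappa(X)$ be the least number of vulnerable machines covered by a $U$-perfect matching of $G[U\cup X]$. Clearly $\kappa(X)\le k$.

\section{Related work}\label{sec:related}

The assignments of $G$ are the spanning sets of a transversal matroid of rank $|U|$. Hence \vrap\ is a case of the bulk-robust matroid basis problem, for which Adjiashvili, Stiller and Zenklusen \cite{ASZ} gave a logarithmic approximation.

Bentert, Fomin, Golovach and Morelle \cite{BFGM} showed that finding a smallest fault-tolerant spanning set of a matroid is fixed-parameter tractable in the rank $r$ plus the number of failures. Kundu, Nandi and Saurabh \cite{KNS} added costs, safe elements and explicit scenarios. For one failure their exponential factor is $2^{O(r^2\log r)}$, and for linear matroids with $m$ scenarios it is $2^{O(rm)}$. Wang and Dong \cite{WD} adapted these methods to actuator placement. These results allow general matroids and several failures, and \cite{KNS,WD} allow binary costs. However, all these bounds are exponential in the rank, even for three vulnerable elements. For gammoids, one failure and polynomially bounded integer costs, we remove the rank from the exponent. When all elements are vulnerable, we reduce the exponential factor to $2^r$.

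A solution with exactly one spare machine has a circuit through all its vulnerable machines. Finding a circuit through prescribed elements is fixed-parameter tractable in regular matroids, by Fomin, Golovach, Lokshtanov and Saurabh \cite{FGLS}. Already the case of three elements is intractable for general matroids; see Geelen, Gerards and Whittle \cite{GGW}, who study it for represented matroids.

Our proof uses several known ideas. The link between surplus in Hall's condition and forests in which every job has degree two goes back to Lov\'asz \cite{Lov}. The description of robustness by alternating paths is from \cite[Section~3.2]{ABM17}. Bj\"orklund, Husfeldt and Taslaman \cite{BHT} find a cycle through $k$ elements of a graph in time $2^kn^{O(1)}$ by cancellation in characteristic two. Wahlstr\"om \cite{Wah} does so with a determinant in which unwanted cycles cancel. Cancelling unrooted components by counting their two colorings is the idea of Cut\&Count \cite{CutCount}. Our last step is the multilinear sieve of \cite{BHKK}, in the determinantal form of Eiben, Koana and Wahlstr\"om \cite{EKW}.

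The quadratic system that we solve generates branching walks, as used by Nederlof \cite{Ned} for Steiner trees. Encoding forests by Grassmann integrals is standard \cite{Abd,CSS}, as is the physicists' device of shifting such an integral to a stationary point. The new step is Lemma~\ref{lem:shift}. It shows that in characteristic two the determinant remaining after the shift does not depend on the stationary point. Together with Lemma~\ref{lem:enum}, it turns branching walks, which ignore all disjointness conditions, into forests that are disjoint from a matching of all other jobs.

\section{Hardness and exact solvability of V-RAP}\label{sec:main}

Throughout this section costs are integers. We first record which running time one can aim for. We then describe robust sets by forests (Section~\ref{sec:cert}), enumerate these forests by a polynomial (Section~\ref{sec:poly}), and derive a closed form for that polynomial (Section~\ref{sec:closed}). The algorithm follows in Section~\ref{sec:alg}.

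\subsection{Hardness for V-RAP}

The reduction in \cite[Section~3.1]{ABM17} turns a Set Cover instance with $k$ elements into a \vrap\ instance with $|U|=|\F|=k$, costs in $\{0,1\}$, and the same optimal value. This has the following immediate consequence.

\begin{proposition}
If \vrap\ can be solved in randomized time $\alpha^k(n+C)^{O(1)}$, then Set Cover with $k$ elements and $m$ sets can be solved in randomized time $\alpha^k(k+m)^{O(1)}$.
\end{proposition}

\subsection{Certificates for robustness}\label{sec:cert}

Call an instance \emph{normal} if every safe machine has degree at most three and every vulnerable machine has degree one. To make an instance normal, delete isolated machines and apply the following steps to each machine $w$, where $N(w)=\{u_1,\dots,u_d\}$.
\begin{itemize}
\item[\textbf{(T1)}] Replace $w$ by a path $w_0,j_1,w_1,\dots,j_d,w_d$, in which the $j_i$ are new jobs and the $w_i$ are machines, the \emph{copies} of $w$. Add the edges $u_iw_i$ for $i\in[d]$.
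\item[\textbf{(T2)}] Give every copy the cost $c_w$. Make $w_0$ vulnerable if $w$ was vulnerable. All other copies are safe.
\end{itemize}
For a set $Y$ of new machines, let $\pi(Y)$ be the set of old machines all of whose copies lie in $Y$. For a set $X$ of old machines, let $X'$ consist of all new machines except the $w_0$ with $w\notin X$. Put $C_0:=\sum_w|N(w)|c_w$, summed over the old machines.

\begin{lemma}\label{lem:normal}
If $Y$ is robust, then $\pi(Y)$ is robust and $c(Y)=c(\pi(Y))+C_0$. If $X$ is robust, then $X'$ is robust, $c(X')=c(X)+C_0$, and $\kappa(X')\le\kappa(X)$.
\end{lemma}

\begin{proof}
The jobs $j_1,\dots,j_d$ occupy $d$ of the $d+1$ copies of $w$, and any $d$ copies can serve them. Thus at most one copy is left for an old job. One is left only if all copies are present, and then it can be chosen freely. Hence $Y$ is an assignment if and only if it misses at most one copy of each machine and $\pi(Y)$ is an assignment.

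This gives the cost identities. The robustness claims follow from $\pi(Y\setminus\{f_0\})=\pi(Y)\setminus\{f\}$ and $X'\setminus\{f_0\}=(X\setminus\{f\})'$. Finally, a matching into $X$ lifts to a matching into $X'$ that covers $w_0$ only if $w$ was covered.
\end{proof}

The transformation increases $n+C$ only polynomially. From here until Theorem~\ref{thm:main} the instance is normal, and $u_f$ denotes the neighbor of $f\in\F$.

A \emph{certificate} is a triple $(H,M,S)$ with the following properties.
\begin{itemize}
\item[\textbf{(C1)}] $H$ is a possibly empty forest in $G$ without isolated nodes. Every job of $H$ has degree two in $H$, and every leaf of $H$ is a vulnerable machine.
\item[\textbf{(C2)}] $M$ matches all jobs outside $H$ to safe machines outside $H$.
\item[\textbf{(C3)}] $S$ consists of all leaves of $H$ except for one in each tree, its \emph{root}.
\end{itemize}
The \emph{machine set} of the certificate is $W\cap(V(H)\cup V(M))$. Its \emph{cost} is the cost of this set, and its \emph{order} is $|S|$.

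\begin{lemma}\label{lem:cert}
The machine set of a certificate is robust. Every robust set $X$ contains the machine set of a certificate of order $\kappa(X)$.
\end{lemma}

\begin{proof}
Orient a tree of $H$ away from any one of its machines. Each job then has exactly one child, and matching the jobs to their children avoids the chosen machine. Doing so in every tree and adding $M$ gives a $U$-perfect matching. All vulnerable machines of the certificate lie in $H$, so the first claim follows.

For the second claim, take a $U$-perfect matching $M_0$ into $X$ whose set $S$ of covered vulnerable machines has size $\kappa(X)$. Let $m(w)$ be the job matched to a covered machine $w$. Form a digraph on $X$ with an arc $(w,w')$ whenever $w'$ is covered, $w\ne w'$, and $w$ is adjacent to $m(w')$.

Let $f\in S$, and let $M_f$ be a $U$-perfect matching into $X\setminus\{f\}$. Every job has degree zero or two in $M_0\triangle M_f$. Hence the component of $f$ is a path ending in a machine $r$ not covered by $M_0$. It yields a directed path from $r$ to $f$. Switching $M_0$ along it replaces $f$ by $r$, so $r$ is vulnerable by the choice of $M_0$.

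Choose an inclusion-minimal set of arcs in which every $f\in S$ is reachable from an uncovered vulnerable machine. It is a node-disjoint union of arborescences whose roots are uncovered vulnerable machines and whose sinks lie in $S$. Replace each arc $(w,w')$ by the path $w,m(w'),w'$. Different arcs have different heads, so we get a forest $H$ in $G$ whose jobs have degree two. Vulnerable machines have degree one in $G$, so the leaves of $H$ are exactly the roots and the members of $S$.

Each edge of $M_0$ has both or none of its ends in $H$. The edges of the second kind form the required matching $M$. Their machines are safe because $S\subseteq V(H)$.
\end{proof}

\subsection{A generating polynomial}\label{sec:poly}

For a commutative ring $R$ of characteristic two, consider the commutative algebra
\[
 \mathcal A(R):=R[s,s^{-1}][x_u,y_u: u\in U]\,/\,(x_u^2,\,y_u^2: u\in U).
\]
For $P\in\mathcal A(R)$ we write $\int P:=[x_Uy_U]P$, which lies in $R[s,s^{-1}]$.

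We use an indeterminate $t$ to record cost, an indeterminate $\xi_e$ for each edge, and an indeterminate $z_f$ with $z_f^2=0$ for each $f\in\F$. Thus for now $R=\mathbb F_2[t,\xi,z]/(z_f^2:f\in\F)$. Let $W_3$ be the set of machines of degree three. For safe $w$, for $w\in W_3$, and for $f\in\F$, respectively, put
\[
 a_w(x):=\sum_{u\in N(w)}\xi_{uw}x_u,\qquad
 \omega_w:=t^{c_w}\prod_{u\in N(w)}\xi_{uw},\qquad
 b_f:=t^{c_f}\xi_{u_ff}.
\]
Each machine receives a factor:
\begin{align*}
 P_w&:=1+t^{c_w}a_w(x)a_w(y) &&(w\notin \F\cup W_3),\\
 P_w&:=1+t^{c_w}a_w(x)a_w(y)+s\omega_w(x_{N(w)}+y_{N(w)})+s^2\omega_w^2x_{N(w)}y_{N(w)} &&(w\in W_3),\\
 P_f&:=1+s\,b_fx_{u_f}+s^{-1}z_fb_f(x_{u_f}+y_{u_f}) &&(f\in\F).
\end{align*}
The term with $s^2$ is included only so that $P_w$ factorizes later. Define
\[
 Z:=[s^0]\int\prod_{w\in W}P_w .
\]

\begin{lemma}\label{lem:enum}
With the sum ranging over all certificates,
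\[
 Z=\sum_{(H,M,S)}t^{\operatorname{cost}(H,M,S)}\;z_S\prod_{e\in E(H)}\xi_e\prod_{e\in M}\xi_e^2 .
\]
Different certificates give different monomials.
\end{lemma}

\begin{proof}
Expand the product by choosing one monomial from each $P_w$. Read an occurrence of $x_u$ or $y_u$ in this monomial as a copy of the edge $uw$ with color $x$ or $y$. A choice contributes to $\int$ exactly when every job gets one edge of each color.

Forget the colors, but remember which vulnerable machines chose the term $s\,b_fx_{u_f}$, and call these \emph{roots}. Call the resulting multigraph with roots, without the unused machines, a \emph{pattern}. The pattern determines the monomial in $s,t,\xi,z$ that the choice contributes. So a pattern survives exactly when it arises from an odd number of choices. This number is a product over the components, which are of three kinds.
\begin{enumerate}
\item A doubled edge at a safe machine. It arises in one way and has $s$-exponent $0$.
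\item Three doubled edges at a machine of $W_3$. This arises in one way and has $s$-exponent $2$.
\item A component without doubled edges. Its jobs have degree two, its safe machines have degree two or three, and its vulnerable machines are leaves.
\end{enumerate}
The list is complete because a doubled edge exhausts the degree of its job, and it occurs only at a machine of degree two or six in the pattern.

For a component of the third kind, the choices correspond to the edge colorings obeying three rules: the edges at a node of degree two have different colors, the edges at a node of degree three have the same color, and the edge at a root has color $x$. If there is no root, exchanging the two colors pairs up these colorings. Hence in a surviving pattern every such component has $r\ge1$ roots.

Suppose the component also has $l$ other leaves and $\beta$ nodes of degree three. Counting degrees in a connected graph gives $\beta\ge r+l-2$, with equality exactly for trees. Its $s$-exponent therefore satisfies
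\[
 r+\beta-l\;\ge\;2r-2\;\ge\;0,
\]
and it is zero exactly when the component is a tree with one root. Such a tree has exactly one coloring, obtained by propagation from the root.

So the surviving patterns of total $s$-exponent zero consist precisely of trees with one root each and of doubled edges at safe machines. These are the certificates. The exponents of $\xi$ determine $H$ and $M$, and those of $z$ determine $S$.
\end{proof}

\subsection{A closed form}\label{sec:closed}

In characteristic two the elements with square zero form an ideal. We repeatedly use the rule
\begin{equation}\label{eq:split}
 1+\gamma(\alpha+\beta)=(1+\gamma\alpha)(1+\gamma\beta)\qquad\text{if }\gamma^2=0 .
\end{equation}
For $L\in R^{U\times U}$ put $\mathcal E_L:=\prod_{u,v\in U}(1+L_{uv}x_uy_v)$. Then, for $a\in R^U$ and $a(x):=\sum_ua_ux_u$,
\begin{equation}\label{eq:gauss}
 \mathcal E_{L+L'}=\mathcal E_L\mathcal E_{L'},\qquad
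 \mathcal E_{\lambda aa^{\top}}=1+\lambda\,a(x)a(y),\qquad
 \int\mathcal E_L=\det L .
\end{equation}
The first identity is \eqref{eq:split} with $\gamma=x_uy_v$. For the second, apply \eqref{eq:split} with $\gamma=x_u$ and then with $\gamma=a(y)$. The third holds because permanent and determinant agree.

Define polynomial maps $q$ and $g$ on vectors $\varphi$ indexed by $U$ as follows:
\[
 q(\varphi)_u:=\sum_{w\in W_3\cap N(u)}\omega_w\,\varphi_{N(w)\setminus\{u\}},
 \qquad
 g(\varphi):=\prod_{f\in\F}(1+b_f\varphi_{u_f}).
\]
Note that $q$ is homogeneous of degree two. For a matrix $L$ and a vector $h\in R^U$ let
\[
 I(L,h):=g(sx)\,\mathcal E_L\prod_{w\in W_3}(1+s\omega_wx_{N(w)})(1+s\omega_wy_{N(w)})
 \prod_{u\in U}\bigl(1+s^{-1}h_u(x_u+y_u)\bigr).
\]

The product of the $P_w$ has this shape. Indeed, since $a_w(x)x_{N(w)}=0$ and likewise for $y$, we have
\begin{align*}
 P_w&=\bigl(1+t^{c_w}a_w(x)a_w(y)\bigr)(1+s\omega_wx_{N(w)})(1+s\omega_wy_{N(w)})&&(w\in W_3),\\
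 P_f&=(1+s\,b_fx_{u_f})\bigl(1+s^{-1}z_fb_f(x_{u_f}+y_{u_f})\bigr)(1+z_fb_f^2x_{u_f}y_{u_f})&&(f\in\F).
\end{align*}
In the second line the last factor cancels the cross term of the first two. Let $a_w$ be the coefficient vector of $a_w(x)$, let $e_u$ be the unit vector of $u$, and put
\[
 L(z):=\sum_{w\notin\F}t^{c_w}a_wa_w^\top+\sum_{f\in\F}z_fb_f^2\,e_{u_f}e_{u_f}^\top,
 \qquad h(z):=\sum_{f\in\F}z_fb_f\,e_{u_f}.
\]
By \eqref{eq:gauss}, and by \eqref{eq:split} with $\gamma=x_u+y_u$, we get $\prod_wP_w=I(L(z),h(z))$. Hence
\begin{equation}\label{eq:Z}
 Z=[s^0]\int I(L(z),h(z)).
\end{equation}
The next lemma evaluates such expressions.

\begin{lemma}\label{lem:shift}
Let $R$ be any commutative ring of characteristic two, with arbitrary elements $\omega_w$ and $b_f$. Let $L\in R^{U\times U}$ be symmetric. Suppose that all entries of $h,\varphi\in R^U$ have square zero and that
\begin{equation}\label{eq:stationary}
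 L\varphi=h+q(\varphi).
\end{equation}
Then $[s^0]\int I(L,h)=g(\varphi)\det L$.
\end{lemma}

\begin{proof}
Substitute
\[
 x_u\mapsto x_u+s^{-1}\varphi_u,\qquad y_u\mapsto y_u+s^{-1}\varphi_u\qquad(u\in U).
\]
The images have square zero, so this defines an endomorphism of the $R[s,s^{-1}]$-algebra $\mathcal A(R)$. It sends each monomial in $x,y$ to itself plus terms of lower degree. Hence it preserves $\int$. We compute the images of the factors of $I(L,h)$. A product of at least two shifted variables can be split completely by \eqref{eq:split}, because the cofactor of each variable has square zero.

\emph{Quadratic factors.} The factor $1+L_{uv}x_uy_v$ becomes
\[
 (1+L_{uv}x_uy_v)(1+s^{-1}L_{uv}x_u\varphi_v)(1+s^{-1}L_{uv}\varphi_uy_v)(1+s^{-2}L_{uv}\varphi_u\varphi_v).
\]
The last factor is $1$ for $u=v$. For $u\ne v$ it occurs for both $(u,v)$ and $(v,u)$, and its square is $1$. By symmetry of $L$, the image of $\mathcal E_L$ is therefore
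\begin{equation}\label{eq:im1}
 \mathcal E_L\prod_u\bigl(1+s^{-1}(L\varphi)_ux_u\bigr)\bigl(1+s^{-1}(L\varphi)_uy_u\bigr).
\end{equation}

\emph{Cubic factors.} With $N=N(w)$, the factor $1+s\omega_wx_N$ becomes
\begin{equation}\label{eq:im2}
 (1+s\omega_wx_N)(1+s^{-2}\omega_w\varphi_N)\prod_{u\in N}(1+\omega_w\varphi_ux_{N\setminus\{u\}})(1+s^{-1}\omega_w\varphi_{N\setminus\{u\}}x_u).
\end{equation}
The same holds with $y$ in place of $x$. Thus $1+s^{-2}\omega_w\varphi_N$ occurs twice and drops out.

\emph{Remaining factors.} The factor $g(sx)$ becomes $g(\varphi+sx)$. The sum $x_u+y_u$ is unchanged, and since $h_u^2=0$,
\begin{equation}\label{eq:im3}
 1+s^{-1}h_u(x_u+y_u)=(1+s^{-1}h_ux_u)(1+s^{-1}h_uy_u).
\end{equation}

Now fix $u$ and collect from \eqref{eq:im1}--\eqref{eq:im3} all factors of the form $1+s^{-1}\alpha x_u$ with $\alpha\in R$. By \eqref{eq:split} and \eqref{eq:stationary}, their product is
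\[
 1+s^{-1}\bigl(L\varphi+q(\varphi)+h\bigr)_u\,x_u=1 .
\]
The same holds for $y_u$. No negative power of $s$ remains, so the coefficient of $s^0$ is obtained by setting $s=0$. Using \eqref{eq:split} with $\gamma=\omega_w\varphi_u$, we get
\[
 [s^0]\int I(L,h)=g(\varphi)\int\mathcal E_L\prod_{w\in W_3}\prod_{u\in N(w)}
 \Bigl(1+\omega_w\varphi_u\bigl(x_{N(w)\setminus\{u\}}+y_{N(w)\setminus\{u\}}\bigr)\Bigr).
\]
Exchanging $x$ and $y$ preserves $\int$, fixes $\mathcal E_L$, and fixes every factor of the double product. If $P$ is fixed by this exchange, then $\int Px_J=\int Py_J$ and hence $\int P\,(x_J+y_J)=0$ for all $J\subseteq U$. We may therefore delete the factors of the double product one at a time. What remains is $g(\varphi)\int\mathcal E_L=g(\varphi)\det L$.
\end{proof}

\subsection{A \texorpdfstring{$2^k(n+C)^{O(1)}$}{single-exponential}-time algorithm for V-RAP}\label{sec:alg}

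Let $0\le\ell\le|U|$ and $0\le B\le C$. Let $\Lambda$ be a matrix of new indeterminates with rows $\lambda_1,\dots,\lambda_\ell$ and with columns indexed by $\F$. Write $\Lambda[S]$ for its restriction to the columns in $S$, and put
\[
 Q_{\ell,B}(\xi,\Lambda):=\sum_{S\subseteq\F,\ |S|=\ell}\bigl([t^Bz_S]Z\bigr)\det\Lambda[S].
\]
The determinants for different $S$ have no monomial in common. By Lemma~\ref{lem:enum}, the polynomial $Q_{\ell,B}$ is therefore nonzero exactly when a certificate of order $\ell$ and cost $B$ exists. Its degree is at most $2|U|+\ell\le3n$.

\begin{lemma}\label{lem:eval}
Let $K$ be a finite field of characteristic two with $|K|>C+2n$. Then $Q_{\ell,B}$ can be evaluated at any point over $K$ with $2^\ell(n+C)^{O(1)}$ field operations, storing $(n+C)^{O(1)}$ field elements.
\end{lemma}

\begin{proof}
Fix the values of $\xi$ and $\Lambda$, and for the moment a value of $t$ in $K$. Since $L(0)$ may be singular, we put $L_\theta(z):=L(z)+\theta\,\mathrm{Id}$ and
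\[
 Z_\theta:=[s^0]\int I(L_\theta(z),h(z)).
\]
As $\mathcal E_{\theta\,\mathrm{Id}}=\prod_u(1+\theta x_uy_u)$, this is a polynomial of degree at most $|U|$ in $\theta$. By \eqref{eq:Z} we have $Z_0=Z$. Fix $\theta\in K$ such that $L_\theta(0)$ is nonsingular. This excludes at most $|U|$ values.

\emph{Solving the quadratic system.} We work in the power series ring $K[[z]]$, without the relations $z_f^2=0$. Let $\mathfrak m$ be the ideal generated by the $z_f$. The matrix $L_\theta(z)$ is invertible over this ring. Define
\[
 \varphi^{(0)}:=0,\qquad \varphi^{(i+1)}:=L_\theta(z)^{-1}\bigl(h(z)+q(\varphi^{(i)})\bigr).
\]
All entries lie in $\mathfrak m$. Since $q$ is homogeneous of degree two, induction gives $\varphi^{(i+1)}\equiv\varphi^{(i)}$ modulo $\mathfrak m^{i+1}$. The limit $\varphi$ satisfies $L_\theta(z)\varphi=h(z)+q(\varphi)$ and agrees with $\varphi^{(\ell)}$ modulo $\mathfrak m^{\ell+1}$. Put
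\[
 \Psi:=g(\varphi)\det L_\theta(z)\in K[[z]].
\]
Discarding all monomials that are not multilinear is a ring homomorphism onto $K[z]/(z_f^2:f\in\F)$. It maps every element of $\mathfrak m$ to an element with square zero. So Lemma~\ref{lem:shift} applies to the images of $L_\theta(z)$, $h(z)$ and $\varphi$. It shows that \emph{the multilinear part of $\Psi$ is $Z_\theta$}.

Let $\Psi_\ell$ be the homogeneous part of $\Psi$ of degree $\ell$. For $\zeta\in K^\F$, the value $\Psi_\ell(\zeta)$ can be computed with $n^{O(1)}$ operations. Namely, substitute $z=\eta\zeta$, run $\ell$ steps of the iteration in $K[\eta]/(\eta^{\ell+1})$, and read off the coefficient of $\eta^\ell$ in $g(\varphi^{(\ell)})\det L_\theta$.

\emph{Sieving.} We claim that
\begin{equation}\label{eq:sieve}
 \sum_{J\subseteq[\ell]}\Psi_\ell\Bigl(\sum_{i\in J}\lambda_i\Bigr)=\sum_{|S|=\ell}\bigl([z_S]Z_\theta\bigr)\det\Lambda[S].
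\end{equation}
A monomial $z_{f_1}\cdots z_{f_\ell}$ of $\Psi_\ell$ contributes to the left side its coefficient times
\[
 \sum_{\sigma\colon[\ell]\to[\ell]}2^{\ell-|\sigma([\ell])|}\prod_{j=1}^\ell\Lambda_{\sigma(j),f_j}.
\]
Only bijections survive. The sum is thus the determinant of the columns $f_1,\dots,f_\ell$ of $\Lambda$, which vanishes if a column is repeated. This proves \eqref{eq:sieve}.

The left side of \eqref{eq:sieve} is a sum of $2^\ell$ terms, which we compute one at a time. We do so for $|U|+1$ admissible values of $\theta$ and interpolate to $\theta=0$. This gives $\sum_{B'=0}^CQ_{\ell,B'}t^{B'}$ at the chosen value of $t$. Interpolation from $C+1$ values of $t$ yields $Q_{\ell,B}$.
\end{proof}

For $X\subseteq W$, the procedure $\test(X,\ell,B)$ sets $\xi_{uw}:=0$ for all $w\notin X$. It draws all other variables independently and uniformly from $K$, and \emph{accepts} if $Q_{\ell,B}\neq0$ at this point. By Lemma~\ref{lem:enum}, it can accept only if $X$ contains the machine set of a certificate of order $\ell$ and cost $B$. If $X$ does, then by the Schwartz--Zippel lemma \cite{Sch} the test accepts with probability at least $1-3n/|K|$.

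\begin{algorithm}[H]
\caption{An exact algorithm for \vrap}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE A feasible instance with integer costs and an integer $0\le p\le|U|$.
\ENSURE A robust set.
\STATE Make the instance normal. From now on $W$, $n$ and $C$ refer to the new instance.
\STATE Let $K$ be the smallest field of characteristic two with $|K|\ge12n^2(C+2)$.
\STATE Run $\test(W,\ell,B)$ for all $0\le\ell\le p$ and $0\le B\le C$.
\STATE If no test accepts, return $\pi(W)$. Otherwise fix an accepted pair $(\ell,B)$ with $B$ minimum.
\STATE $Y\gets W$
\FOR{each machine $w\in W$}
\STATE If $\test(Y\setminus\{w\},\ell,B)$ accepts, set $Y\gets Y\setminus\{w\}$.
\ENDFOR
\RETURN $\pi(Y)$
\end{algorithmic}
\end{algorithm}

We state the main result in a slightly stronger form, in which only the vulnerable machines that a solution relies on are counted.

\begin{theorem}\label{thm:main}
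On a feasible \vrap\ instance with non-negative integer costs, Algorithm~\ref{alg:main} uses time $2^p(n+C)^{O(1)}$ and space $(n+C)^{O(1)}$. It always returns a robust set. With probability at least $3/4$, this set costs no more than any robust $X$ with $\kappa(X)\le p$. In particular, for $p=k=\min\{|\F|,|U|\}$ it is optimal with probability at least $3/4$.
\end{theorem}

\begin{proof}
The algorithm runs at most $(p+1)(C+1)+n\le n(C+2)$ tests, so the resource bounds follow from Lemma~\ref{lem:eval}. A test never accepts wrongly. Thus $Y$ always contains the machine set of a certificate of order $\ell$ and cost $B$, and $\pi(Y)$ is robust by Lemmas~\ref{lem:cert} and~\ref{lem:normal}. The set $\pi(W)$ is robust by feasibility.

The probability that some test rejects wrongly is at most $3n^2(C+2)/|K|\le1/4$. Assume that none does, and let $X$ be robust in the original instance with $\kappa(X)\le p$. By Lemmas~\ref{lem:normal} and~\ref{lem:cert}, the normal instance has a certificate of order at most $p$ and cost at most $c(X)+C_0$. Hence a pair is accepted and $B\le c(X)+C_0$.

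Consider a certificate of order $\ell$ and cost $B$ whose machine set lies in the final set $Y$. Every machine outside this machine set was removed when it was examined. So $c(Y)=B$, and $c(\pi(Y))=B-C_0\le c(X)$.
\end{proof}

Taking the cheapest output of $j$ independent runs reduces the error probability to $4^{-j}$.

\section{Extensions and limits}\label{sec:ext}

We first remove the dependence on $C$ at the expense of a small error, and then pass from bipartite graphs to gammoids. Finally we show that the restriction to one failure at a time is essential.

\subsection{An approximation scheme for arbitrary costs}

When few machines are vulnerable, $\nom$ may account for almost all of $\opt$, and a guarantee relative to $\opt$ says little. We therefore round the gaps between consecutive costs instead of the costs themselves.

\begin{theorem}\label{thm:scheme}
Let a feasible \vrap\ instance with non-negative rational costs and a rational $\varepsilon\in(0,1]$ be given. In time $2^k$ times a polynomial in the input length and $1/\varepsilon$, one can compute a robust set $X$ such that, with probability at least $3/4$,
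\[
 c(X)\le\opt+\varepsilon\,(\opt-\nom).
\]
\end{theorem}

\begin{proof}
Let $\gamma_1<\dots<\gamma_m$ be the distinct positive costs, where we may assume $m\ge1$, and let $\gamma_0:=0$. Put $d_j:=\gamma_j-\gamma_{j-1}$ and $W^j:=\{w:c_w\ge\gamma_j\}$. Let $X_0$ be the basis of the transversal matroid on $W$ that the greedy algorithm finds. It contains exactly $|U|-\operatorname{rank}(W\setminus W^j)$ machines of $W^j$, and no assignment contains fewer. So $c(X_0)=\nom$, and every assignment $X$ satisfies
\[
 c(X)-\nom=\sum_jd_j\,e_j(X),\qquad e_j(X):=|X\cap W^j|-|X_0\cap W^j|\ge0 .
\]
Also $\sum_je_j(X)\le n^2$.

Put $N:=n^2\lceil n^2/\varepsilon\rceil$. For each $D\in\{d_1,\dots,d_m\}$ define
\[
 \mu:=\varepsilon D/n^2,\qquad d'_j:=\min\{\lceil d_j/\mu\rceil,\,N+1\},\qquad c'_w:=\sum_{j:\,w\in W^j}d'_j .
\]
The costs $c'$ are integers bounded by a polynomial in $n/\varepsilon$. Apply Theorem~\ref{thm:main} to each $c'$ and return the output that is cheapest for $c$.

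Let $X^*$ be optimal for $c$. Consider the run in which $D$ is the largest $d_j$ with $e_j(X^*)>0$, or any run if there is no such $j$. With probability at least $3/4$ its output $X$ is optimal for $c'$, and then
\[
 \sum_jd'_je_j(X)\le\sum_jd'_je_j(X^*)\le N .
\]
Hence $e_j(X)=0$ whenever $d'_j=N+1$. For all other $j$ we have $d_j\le\mu d'_j$, and for every $j$ we have $\mu d'_j\le d_j+\mu$. It follows that
\[
 c(X)-\nom\le\mu\sum_jd'_je_j(X^*)\le\opt-\nom+\mu\sum_je_j(X^*).
\]
The last term is zero if all $e_j(X^*)$ vanish. Otherwise it is at most $\varepsilon D\le\varepsilon(\opt-\nom)$.
\end{proof}

For integer costs, choosing $\varepsilon=1/(\Delta+1)$ gives an optimal solution whenever the price of robustness is at most $\Delta$, however large the costs are.

\subsection{Gammoids}

Let $(V,A)$ be a loopless digraph on $n$ vertices, and let $W_0,T\subseteq V$. In the associated \emph{gammoid} on $W_0$, a set $X$ is independent if there are $|X|$ vertex-disjoint directed paths from $X$ to $T$. Given $\F\subseteq W_0$, call a spanning set \emph{robust} if it still spans after any one element of $\F$ is deleted.

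\begin{corollary}\label{cor:gammoid}
Let a gammoid of rank $r$ be given by a digraph on $n$ vertices, with non-negative integer costs of sum $C$. A cheapest robust spanning set, if one exists, can be found with probability at least $3/4$ in time $2^{\min\{|\F|,r\}}(n+C)^{O(1)}$. For non-negative rational costs, Theorem~\ref{thm:scheme} holds with $k$ replaced by $\min\{|\F|,r\}$ and with $\nom$ the minimum cost of a basis.
\end{corollary}

\begin{proof}
We use the standard description of a gammoid as a contraction of a transversal matroid \cite{IP}. Create a job $j_v$ for each $v\in V$ and a further job $j'_v$ for each $v\in T$. Each $w\in W_0$ becomes a machine adjacent to $j_w$. For each $v\in V$, add a safe machine $\bar v$ of cost zero. It is adjacent to $j_v$, to $j_u$ for all $(v,u)\in A$, and to $j'_v$ if $v\in T$. Let $\bar V$ be the set of these machines.

A set $X\subseteq W_0$ is independent if and only if some matching covers $X\cup\bar V$. Indeed, given disjoint paths, match each $w\in X$ to $j_w$. Match $\bar v$ to $j_u$ if $u$ follows $v$ on a path, to $j'_v$ if a path ends in $v$, and to $j_v$ otherwise. Conversely, in a matching covering $X\cup\bar V$, each $w\in X$ displaces $\bar w$ from $j_w$. Following the displaced machines traces disjoint paths from $X$ to $T$.

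Delete the jobs missed by one maximum matching. This does not change the transversal matroid \cite[Section~2.4]{Oxley}. Now $X$ spans the gammoid exactly when $X\cup\bar V$ is an assignment. In that case $\bar V$ extends to a basis by $r$ elements of $X$, so $\kappa(X\cup\bar V)\le\min\{|\F|,r\}$. Since $\bar V$ is safe and free of cost, some optimal solution contains it. Apply Theorem~\ref{thm:main} with $p=\min\{|\F|,r\}$ and intersect the output with $W_0$. The rounding in Theorem~\ref{thm:scheme} keeps zero costs at zero, so the same $p$ works there.
\end{proof}

\begin{corollary}\label{cor:circuit}
In a gammoid given by a digraph on $n$ vertices, a circuit containing a prescribed non-empty set $\F$, if one exists, can be found with probability at least $3/4$ in time $2^{|\F|}n^{O(1)}$ and polynomial space.
\end{corollary}

\begin{proof}
Give cost zero to $\F$ and cost one to all other elements. A circuit containing $\F$ extends to a spanning set of size $r+1$, which is robust and has cost $r+1-|\F|$. Conversely, let $X$ be robust with at most this cost. Then $X\cup\F$ is robust and has at most $r+1$ elements, hence exactly $r+1$ because $\F\ne\emptyset$. It contains a unique circuit. Deleting an element outside this circuit lowers the rank, so the circuit contains $\F$.
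\end{proof}

\subsection{Two simultaneous failures}

Call $X\subseteq W$ \emph{$2$-robust} if $X\setminus F$ is an assignment for every $F\subseteq\F$ with $|F|\le2$.

\begin{theorem}\label{thm:two}
Deciding whether there is a $2$-robust set within a given budget is W[1]-hard with parameter $|\F|$, even for integer costs between $0$ and $n$.
\end{theorem}

\begin{proof}
Let $\Gamma=(V,A)$ be an undirected, unweighted graph with terminal pairs $(s_i,t_i)$, $i\in[p]$. Deciding whether the pairs can be joined by vertex-disjoint paths, each of them a shortest path, is W[1]-hard with parameter $p$ \cite{BNRZ}. We may assume that $p\ge2$ and, by attaching pendant vertices, that the terminals are distinct. Put $D:=\sum_i(\operatorname{dist}(s_i,t_i)+1)$ and $N:=|V|$. The answer is positive exactly when there are disjoint $s_i$-$t_i$-paths with at most $D$ vertices in total. We may assume $D\le N$, as the answer is negative otherwise.

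Two terminals with different indices form a \emph{conflict}. We build the following instance.
\begin{itemize}
\item Every $v\in V$ is a safe machine of cost $N+1$.
\item Every edge $e\in A$ is a job, adjacent to its two ends and to a private safe machine $m_e$ of cost $N$.
\item Every conflict $\{a,b\}$ gives two jobs. Each is adjacent to $a$, to $b$, and to its own private vulnerable machine of cost zero.
\end{itemize}
Then $|\F|=4p(p-1)$. The budget is $N|A|+Np+D$.

Suppose the paths exist. Buy $\F$, the vertices of the paths, and $m_e$ for every edge $e$ on no path. This respects the budget. After at most two failures, at most two conflict jobs need a terminal. Each has neighbors on two different paths, so they can be served by terminals of different paths. The edges of a path can be matched to its vertices while avoiding any one vertex. Hence the set is $2$-robust.

Conversely, let $X$ be $2$-robust and within the budget. Put $V_X:=X\cap V$ and $A_X:=\{e:m_e\notin X\}$. Every edge of $A_X$ must be matched to one of its ends in $V_X$. Consider the multigraph $(V_X,A_X)$, reading an edge with only one end in $V_X$ as a loop. Each component is a tree or has equally many edges and vertices. So the number of trees is $\tau=|V_X|-|A_X|$, and
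\[
 c(X)=N|A|+N\tau+|V_X| .
\]
If both vulnerable machines of a conflict $\{a,b\}$ fail, its jobs occupy $a$ and $b$, and $A_X$ is matched into $V_X\setminus\{a,b\}$. Hence $a$ and $b$ lie in two different tree components.

In particular $s_1,\dots,s_p$ lie in different trees, so $\tau\ge p$. Since $D\le N$ and $V_X\neq\emptyset$, the budget forces $\tau=p$ and $|V_X|\le D$. The terminal $t_i$ lies in a tree containing no $s_j$ with $j\neq i$, hence in the tree of $s_i$. The trees therefore contain the required paths.
\end{proof}

We leave open whether two simultaneous failures can be handled in polynomial time for each fixed $|\F|$. The reduction works for any bound $D\le N$. A positive answer would therefore include minimum-sum disjoint paths with unit lengths and a fixed number of pairs, a problem solved only recently by Zhao and Xiao \cite{ZX}.

\begin{thebibliography}{99}\small

\bibitem{Abd} A. Abdesselam. Grassmann--Berezin calculus and theorems of the matrix-tree type. arXiv:math/0306396, 2003.

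\bibitem{ABM16} D. Adjiashvili, V. Bindewald, D. Michaels. Robust assignments via ear decompositions and randomized rounding. \emph{ICALP 2016}, 71:1--71:14. Full version: arXiv:1607.02437.

\bibitem{ABM17} D. Adjiashvili, V. Bindewald, D. Michaels. Robust assignments with vulnerable nodes. arXiv:1703.06074, 2017.

\bibitem{ASZ} D. Adjiashvili, S. Stiller, R. Zenklusen. Bulk-robust combinatorial optimization. \emph{Math. Program.} 149, 2015.

\bibitem{BFGM} M. Bentert, F. V. Fomin, P. A. Golovach, L. Morelle. Fault-tolerant matroid bases. \emph{ESA 2025}. arXiv:2506.22010.

\bibitem{BNRZ} M. Bentert, A. Nichterlein, M. Renken, P. Zschoche. Using a geometric lens to find $k$-disjoint shortest paths. \emph{SIAM J. Discrete Math.} 37, 2023.

\bibitem{BHKK} A. Bj\"orklund, T. Husfeldt, P. Kaski, M. Koivisto. Narrow sieves for parameterized paths and packings. \emph{J. Comput. Syst. Sci.} 87, 2017.

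\bibitem{BHT} A. Bj\"orklund, T. Husfeldt, N. Taslaman. Shortest cycle through specified elements. \emph{SODA 2012}.

\bibitem{CSS} S. Caracciolo, A. D. Sokal, A. Sportiello. Grassmann integral representation for spanning hyperforests. arXiv:0706.1509, 2007.

\bibitem{CutCount} M. Cygan, J. Nederlof, M. Pilipczuk, M. Pilipczuk, J. van Rooij, J. O. Wojtaszczyk. Solving connectivity problems parameterized by treewidth in single exponential time. \emph{FOCS 2011}. arXiv:1103.0534.

\bibitem{EKW} E. Eiben, T. Koana, M. Wahlstr\"om. Determinantal sieving. \emph{SODA 2024}. arXiv:2304.02091.

\bibitem{FGLS} F. V. Fomin, P. A. Golovach, D. Lokshtanov, S. Saurabh. Spanning circuits in regular matroids. arXiv:1607.05516, 2016.

\bibitem{GGW} J. Geelen, B. Gerards, G. Whittle. Triples in matroid circuits. arXiv:2611.20960, 2026.

\bibitem{IP} A. W. Ingleton, M. J. Piff. Gammoids and transversal matroids. \emph{J. Combin. Theory Ser. B} 15, 1973.

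\bibitem{KNS} M. Kundu, S. Nandi, S. Saurabh. When elements fail: weighted fault-tolerant matroid bases. arXiv:2611.16333, 2026.

\bibitem{Lov} L. Lov\'asz. A generalization of K\H{o}nig's theorem. \emph{Acta Math. Acad. Sci. Hungar.} 21, 1970.

\bibitem{Ned} J. Nederlof. Fast polynomial-space algorithms using inclusion-exclusion. \emph{Algorithmica} 65, 2013.

\bibitem{Oxley} J. Oxley. \emph{Matroid Theory}, second edition. Oxford University Press, 2011.

\bibitem{Sch} J. T. Schwartz. Fast probabilistic algorithms for verification of polynomial identities. \emph{J. ACM} 27, 1980.

\bibitem{Wah} M. Wahlstr\"om. Abusing the Tutte matrix: an algebraic instance compression for the $K$-set-cycle problem. \emph{STACS 2013}.

\bibitem{WD} Q. Wang, D. Dong. Algorithms for robust dedicated actuator placement. arXiv:2611.15205, 2026.

\bibitem{ZX} J. Zhao, M. Xiao. Algorithms for minimum-sum disjoint paths in undirected graphs. arXiv:2612.20867, 2026.

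\end{thebibliography}
\end{document}
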